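# Riesz Bases in Time-Frequency Dictionaries with General Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

The time-frequency dictionary of a window $g$ consists of its dilations, translations and modulations. At a fixed scale, theorems of Balian-Low type prevent a well localized window from generating a Riesz basis. We prove that this obstruction disappears in the full dictionary. If $g\neq0$ and its Fourier transform are continuous, with square summable suprema over the unit intervals, then the dictionary contains a Riesz basis of $L^2(\mathbb R)$. This covers every window with finite time and frequency variances, whatever its support and its zeros. The conclusion also holds for an open dense set of windows in the unit sphere of $L^2(\mathbb R)$. The basis is assembled from finite rows of increasingly elongated atoms, placed alternately along the time and frequency axes. For Schwartz windows, an index argument shows that very elongated atoms cannot be avoided.

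## 1 Introduction

A redundant dictionary offers many descriptions of the same signal, and adaptive algorithms take advantage of this freedom. The price is that expansion coefficients are not unique, and that a small signal may be written with large coefficients. A Riesz basis has the opposite qualities. Each signal has one expansion, and the energy of its coefficients is comparable to its own. It is natural to ask whether a representation of the second kind can be found inside a dictionary of the first kind.

Mallat and Zhang [11] decompose signals over all dilations, translations and modulations of one window, on which they impose little more than regularity and decay. They note that the atoms selected by a matching pursuit may be badly conditioned. We ask for which windows their dictionary contains a Riesz basis. The two classical ways of extracting a sub-family suggest that such windows are rare. A Gabor basis needs a window that is poorly localized in time or in frequency, and a wavelet basis needs a specially designed one.

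We prove that every window admitted in [11] generates a Riesz basis, as does every window excluded by the classical Balian-Low theorem. Section 2 states this result and relates it to earlier work. The construction occupies the next three sections. Section 3 builds, from a window of arbitrary shape, a periodic row of atoms that reproduces a finite union of frequency bands. Section 4 shows that a finite piece of such a row fills a hole cut in a perpendicular row, with a conditioning that does not depend on the size of the hole. Section 5 iterates this operation.

Section 6 extends the result to an open dense set of square integrable windows, with the theorem of Marcus, Spielman and Srivastava. Section 7 proves a Balian-Low theorem for variable scales, which restricts the geometry of any basis generated by a Schwartz window. The longer proofs are in the appendices.

### Notations

The Fourier transform is $\mathcal Ff(\omega)=\hat f(\omega)=\int f(t)e^{-2\pi i\omega t}dt$. We write $D_Nf(t)=N^{-1/2}f(t/N)$. For a set of indexes $I$, $\mathbf 1_I$ is the coordinate projection onto $\ell^2(I)$. The synthesis operator of a family $(f_k)$ is $c\mapsto\sum c_kf_k$. The family is a Riesz basis if this operator is an isomorphism from $\ell^2$ onto $L^2(\mathbb R)$.

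We denote by $\mathcal W$ the space of continuous functions such that
$$\|f\|_{\mathcal W}^2=\sum_{m\in\mathbb Z}\ \sup_{[m,m+1]}|f|^2<\infty .$$
Translations, modulations and dilations act boundedly on $\mathcal W$. Schwartz functions are dense in it, so translations and modulations are strongly continuous.

## 2 Bases of Time-Frequency Atoms

A window is a function $g\in L^2(\mathbb R)$ with $\|g\|=1$. For $\gamma=(s,u,\xi)\in\mathbb R^+\times\mathbb R^2$, let
$$g_\gamma(t)=\frac1{\sqrt s}\,g\Big(\frac{t-u}{s}\Big)e^{2\pi i\xi t}.$$
The dictionary $\mathcal D(g)$ is the set of these atoms, which was studied by Torrésani [14]. We do not distinguish atoms that differ by a constant phase. The Fourier transform then maps $\mathcal D(g)$ onto $\mathcal D(\hat g)$ and inverts the scales.

At a fixed scale, good localization is incompatible with a Riesz basis. The Balian-Low theorem excludes all lattices $a\mathbb Z\times b\mathbb Z$ when $tg$ and $\omega\hat g$ are square integrable. Its amalgam version does so when $g$ is continuous and $\sum_m\sup_{[m,m+1]}|g|<\infty$ [2]. Gröchenig and Malinnikova [8] proved that the elements of a Riesz basis cannot have uniformly bounded centered moments of order $2+\epsilon$ in both time and frequency. For a Schwartz window, this excludes every family of atoms whose scales are bounded above and below.

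The known ways around this obstruction, apart from wavelets, change the waveforms. Bourgain's orthonormal basis [3] has uniformly bounded variances, but it is not generated by one window. Wilson bases [5] and the Gaussian bases of Coifman and Meyer [4] combine atoms of opposite frequencies. If one keeps the atoms and accepts redundancy, the discretization theorem of Freeman and Speegle [6] provides a frame for every window. The following theorem keeps the atoms and removes the redundancy.

**Theorem 1** *Let $g$ be a window such that $g\in\mathcal W$ and $\hat g\in\mathcal W$. Then $\mathcal D(g)$ contains a Riesz basis of $L^2(\mathbb R)$, whose scales are powers of 2.*

The proof is prepared in sections 3 to 5 and completed in Appendix A.

The Sobolev space $H^1$ is contained in $\mathcal W$, so the theorem applies when $tg$ and $\omega\hat g$ are square integrable. It applies to every continuous window that is $O(1/(1+t^2))$, since then $\hat g\in H^1$. This includes all windows of [11]. It also applies under the amalgam condition, because a function $f$ supported in a unit interval satisfies $\|\hat f\|_{\mathcal W}\le C\|f\|$. No symmetry, positivity or non-vanishing is required, and either $g$ or $\hat g$ may have compact support.

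A matching pursuit restricted to this basis converges for every signal, since the basis is complete [11]. The Gram matrix of the distinct selected atoms, which the back-projection of [11] must invert, has a condition number that is bounded independently of the signal and of the number of iterations.

## 3 Rows of Atoms

The integer translates of one atom may be unstable, because the window can have zeros. They may also produce strong aliasing. We control both effects by using several atoms per period and adapting the frequency band to the window.

A *row* consists of atoms $\phi_0,\dots,\phi_{r-1}$ with $\hat\phi_p\in\mathcal W$, and of a set $\Omega$, with the following properties.

**(R1)** $\Omega$ is a finite union of bounded intervals. It contains $0$, has no integer boundary point, and meets each coset $\nu+\mathbb Z$ in exactly $r$ points.

**(R2)** The $r\times r$ matrices $F(\nu)=(\hat\phi_p(\omega))_{\omega\in\Omega\cap(\nu+\mathbb Z),\,0\le p<r}$ have uniformly bounded inverses. We write $F(\nu)^{-1}=(a_p(\omega))_{p,\omega}$ and set $a_p=0$ outside $\Omega$.

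**(R3)** $\sum_{m\ne0}\big|\sum_p\hat\phi_p(m)\,a_p(0)\big|^2<1/9$.

The functions $a_p$ are bounded, and (R1) shows that they are continuous at $0$. A row defines two bounded operators,
$$\Phi c=\sum_{k\in\mathbb Z}\sum_p c_{k,p}\,\phi_p(\cdot-k),\qquad (Af)_{k,p}=\int\hat f(\omega)a_p(\omega)e^{2\pi ik\omega}d\omega .$$
Their product $\Pi=\Phi A$ satisfies
$$\widehat{\Pi f}(\omega)=\sum_p\hat\phi_p(\omega)\sum_m a_p(\omega+m)\hat f(\omega+m).\tag{1}$$
Let $P$ be the orthogonal projector onto the functions whose spectrum lies in $\Omega$. The identities $F^{-1}F=FF^{-1}=1$ give
$$A\Phi=1,\qquad P\Pi=P,\qquad AP=A.\tag{2}$$

The row thus reproduces a signal exactly on $\Omega$, and creates an error outside $\Omega$. Property (R3) controls this error near the zero frequency. The sequence $\big(\delta_{m0}-\sum_p\hat\phi_p(\nu+m)a_p(\nu)\big)_m$ is continuous in $\ell^2$ at $\nu=0$, where its norm is less than $1/3$. By (1), there is $\eta>0$ such that
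$$\|f-\Pi f\|\le\tfrac13\|f\|\quad\text{if }\operatorname{supp}\hat f\subset[-\eta,\eta].\tag{3}$$

**Lemma 1** *If $g$ is a window with $\hat g\in\mathcal W$, then $\mathcal D(g)$ contains a row whose atoms have a common scale, equal to a power of 2.*

Properties (R1) and (R2) follow the usual construction of exponential bases on multi-tiling sets [7], [9]. The difficulty is to obtain (R3) at the same time.

*Proof:* Take an atom $\phi$ of dyadic scale, so small that $w=\hat\phi$ has no zero on some closed interval of length 1. All the sets
$$Z(\nu)=\{m\in\mathbb Z: w(\nu+m)\ne0\}$$
are then nonempty. After modulating $\phi$, we may suppose that $w(0)\ne0$ and that $Z(0)$ has the smallest cardinality among them, finite or infinite.

For an irrational $\theta$, the points $z_m=e^{-2\pi im\theta}$ are distinct. To a finite set $J_0\subset Z(0)$ that contains $0$, associate the polynomial
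$$L(z)=\prod_{m\in J_0\setminus\{0\}}\frac{z-z_m}{1-z_m}.$$
We claim that $\theta$ and $J_0$ can be chosen so that
$$\sum_{m\ne0}|w(m)L(z_m)|^2<|w(0)|^2/9.\tag{4}$$

If $Z(0)$ is finite, take $J_0=Z(0)$, and the sum vanishes. If $Z(0)$ is infinite, Weyl's theorem [15] shows that $\{z_m:m\in Z(0)\}$ is dense in the circle for almost every $\theta$. Fix such an irrational $\theta$. By dominated convergence, the polynomial $((1+z)/2)^d$ satisfies (4) when $d$ is large. Let $J_0$ consist of $0$ and of $d$ other elements of $Z(0)$ for which $z_m$ is very close to $-1$. Then $L$ is uniformly close to this polynomial on the circle, which proves the claim.

Put $r=|J_0|$ and $\phi_p=\phi(\cdot-p\theta)$ for $0\le p<r$. Then
$$\hat\phi_p(\nu+m)=w(\nu+m)\,z_m^p\,e^{-2\pi ip\theta\nu}.$$
By the Vandermonde formula, the matrix $(\hat\phi_p(\nu+m))_{m\in J,\,p}$ is invertible for every $J\subset Z(\nu)$ with $r$ elements. Such a set $J$ exists for every $\nu$, because $|Z(0)|$ is minimal. It remains admissible near $\nu$, because $w$ is continuous.

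By compactness, we can divide $[-\frac12,\frac12)$ into finitely many intervals $\Delta$, each with a set $J_\Delta$ of $r$ integers such that $w$ has no zero on $\overline\Delta+J_\Delta$. We arrange that $0$ is interior to one of them, for which $J_\Delta=J_0$. The set $\Omega=\bigcup_\Delta(\Delta+J_\Delta)$ satisfies (R1) and (R2).

Finally, $\sum_p\hat\phi_p(m)a_p(0)=w(m)\sum_pa_p(0)z_m^p$ equals $\delta_{m0}$ on $J_0$. Hence $\sum_pa_p(0)z^p=L(z)/w(0)$, and (4) is (R3). $\square$

## 4 Junction of Two Rows

Consider a row for $g$ and a row for $\hat g$. Primes refer to the second one. For a large integer $N$, we apply the second row to the function $D_N\hat f$. Seen from $f$, its atoms are long waveforms with frequencies spaced by $1/N$. We cut a *hole* in this row, by removing the indexes whose frequency lies in the band of the first row:
$$H=\{(j,q): j\in\mathbb Z,\ j/N\in\Omega,\ 0\le q<r'\}.$$
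The coefficients that are lost are given by
$$B=\mathbf 1_HA'D_N\mathcal F .$$
The next lemma shows that a finite piece of the first row controls them, with no atom to spare.

**Lemma 2** *There is a constant $C$ such that, for every sufficiently large integer $N$, there is a finite set $I$ of indexes of the first row with the following properties. It contains all $(k,p)$ with $|k|\le N/C$. The operator $B\Phi:\ell^2(I)\to\ell^2(H)$ is invertible, and its inverse has norm at most $C$.*

The proof is in Appendix B. It compares $B\Phi$ with a discrete Fourier transform, multiplied on both sides by the matrices of (R2). The comparison fails for a bounded number of atoms near the ends of the piece, and a determinant argument decides which of them to keep.

We also need to know that a row analyzes slowly varying functions locally.

**Lemma 3** *Let $\chi\in L^2(\mathbb R)$ be such that $\sum_m|\hat\chi(\omega+m)|^2$ is bounded and $\hat\chi$ is continuous at $0$. Let $E$ be a finite union of intervals, bounded or not. For every $v\in L^2(\mathbb R)$,*
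$$\lim_{N\to\infty}\sum_{k/N\in E}|\langle D_Nv,\chi(\cdot-k)\rangle|^2=|\hat\chi(0)|^2\int_E|v|^2 .$$

*Proof:* The sums are squares of seminorms that are bounded uniformly in $N$, so we may suppose that $\hat v\in C_c^\infty$. The spectrum of $D_Nv$ then shrinks to $0$. By Parseval's identity, the sequences $\langle D_Nv,\chi(\cdot-k)\rangle$ and $\overline{\hat\chi(0)}N^{-1/2}v(k/N)$ differ by $o(1)$ in $\ell^2$. The second one gives a Riemann sum for the right-hand side. $\square$

## 5 Construction of the Basis

Let $g$ be as in Theorem 1. Lemma 1 gives a row for each of the four windows $g,\mathcal Fg,\mathcal F^2g,\mathcal F^3g$. Level $n\geq0$ of the construction uses the row of $\mathcal F^ng$, whose band we denote by $\Omega_n$. Given large powers of two $N_1,N_2,\dots$, define unitary operators by
$$W_0=1,\qquad W_{n+1}=D_{N_{n+1}}\mathcal FW_n .$$
If $\Phi,A,P$ are the operators of the row of level $n$, we set
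$$\Phi_n=W_n^{-1}\Phi,\qquad A_n=AW_n,\qquad P_n=W_n^{-1}PW_n,\qquad \Pi_n=\Phi_nA_n .$$
They satisfy (2). The columns of $\Phi_n$ are atoms of $\mathcal D(g)$ with a dyadic scale.

The hole of level $n$ is $H_n=\{(k,p):k/N_n\in\Omega_{n-1}\}$, with $H_0=\emptyset$. Put $B_n=\mathbf 1_{H_n}A_n$. Lemma 2, with $N=N_{n+1}$, gives a finite index set $I_n$ for which we can define
$$G_n=\big(B_{n+1}\Phi_n|_{\ell^2(I_n)}\big)^{-1}B_{n+1}:\ L^2(\mathbb R)\to\ell^2(I_n).$$
This operator satisfies
$$G_n\Phi_n=1\ \text{ on }\ell^2(I_n),\qquad B_{n+1}(1-\Phi_nG_n)=0.\tag{5}$$
Only four rows and four junctions occur, so the norms of $\Phi_n,A_n,G_n$ have a common bound, independent of the sequence $(N_n)$.

When $N_{n+1}$ is large, $I_n$ contains $H_n$. **The basis consists of the columns of $\Phi_n$ indexed by $K_n=I_n\setminus H_n$, for all $n\ge0$.**

In the time-frequency plane, even levels are rows of short atoms that extend the covered region along the time axis. Odd levels are rows of long atoms that extend it along the frequency axis. The levels below $n$ together fill the hole of level $n$. The aliasing error of each level is passed to the following ones, and (3) makes it decay geometrically. The proof uses the following limits.

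**Lemma 4** *Fix $N_1,\dots,N_n$ and let $N_{n+1}\to\infty$. For every $h\in L^2(\mathbb R)$,*
$$P_{n+1}h\to h,\qquad\limsup\|h-\Pi_{n+1}h\|\le\tfrac13\|h\|,\tag{6}$$
$$B_{n+1}(1-P_n)h\to0,\qquad(1-\mathbf 1_{H_{n+1}})\Phi_{n+1}^*P_nh\to0 .\tag{7}$$
*Moreover, in operator norm,*
$$\|\mathbf 1_{H_n}G_n-B_n\|\to0.\tag{8}$$

*Proof:* We have $W_{n+1}h=D_{N_{n+1}}v$, where $v=\mathcal FW_nh$ is fixed. The spectrum of this function concentrates at $0$, so (6) follows from (R1) and (3). Replacing $h$ by $P_nh$ multiplies $v$ by the indicator function of $\Omega_n$. Hence (7) follows from Lemma 3, applied to the row of level $n+1$ with $\hat\chi=\overline{a_p}$ and with $\chi=\phi_p$.

Since $A_n\Phi_n=1$, we have $B_n-\mathbf 1_{H_n}G_n=B_n(1-\Phi_nG_n)$. The operator $B_n$ has finitely many coordinates $\langle\cdot,y\rangle$, and each $y$ satisfies $y=P_ny$. By (2), $P_{n+1}=A_{n+1}^*\Phi_{n+1}^*P_{n+1}$. Therefore
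$$y-B_{n+1}^*\Phi_{n+1}^*y=(1-\Pi_{n+1}^*)(y-P_{n+1}y)+A_{n+1}^*(1-\mathbf 1_{H_{n+1}})\Phi_{n+1}^*y,$$
which tends to $0$ by (6) and (7). The operator $1-\Phi_nG_n$ is uniformly bounded, and by (5) its range is orthogonal to the range of $B_{n+1}^*$. This proves (8). $\square$

Appendix A chooses the $N_n$ successively and proves that the family is a Riesz basis. Its Riesz bounds depend only on the four rows, provided that each $N_{n+1}$ is large enough in terms of the preceding ones.

## 6 Rough Windows

If $\hat g$ is unbounded, the integer translates of an atom have an unbounded synthesis operator, so rows do not exist. One can nevertheless move each atom slightly in time and frequency, so that the singularities of different atoms no longer accumulate. This makes Theorem 1 stable under perturbations that are small only in energy.

**Theorem 2** *Let $g$ be as in Theorem 1. There is $\rho>0$ such that $\mathcal D(\tilde g)$ contains a Riesz basis of $L^2(\mathbb R)$ for every window $\tilde g$ with $\|\tilde g-g\|<\rho$. In particular, the windows whose dictionary contains a Riesz basis include an open dense subset of the unit sphere of $L^2(\mathbb R)$.*

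The proof is in Appendix C. The displacements are selected with the theorem of Marcus, Spielman and Srivastava [12], on which the frame discretization of [6] also rests. By Baire's theorem, the result applies to many windows for which neither $\tilde g$ nor its Fourier transform is essentially bounded on any interval.

## 7 Necessity of Elongated Atoms

An atom of scale $s$ has a diameter of order $\max(s,1/s)$ in the time-frequency plane. Our construction uses atoms whose diameter is at least comparable to their distance from the origin. For smooth windows, something close to this is necessary.

**Theorem 3** *Let $g$ be a Schwartz window and let $(g_{\gamma_k})$ be a Riesz basis of $L^2(\mathbb R)$, with $\gamma_k=(s_k,u_k,\xi_k)$. For $j\in\mathbb Z$, let*
$$d_j=\inf\{1+|u_k+i\xi_k| : 2^j\le s_k<2^{j+1}\},$$
*with $\inf\emptyset=\infty$. Then*
$$\sum_{j\in\mathbb Z}\frac{4^{|j|}}{d_j^2}=\infty .\tag{9}$$
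*In particular, there are no constants $C$ and $\alpha<1$ such that $\max(s_k,1/s_k)\le C(1+|u_k|+|\xi_k|)^\alpha$ for all $k$.*

The case $\alpha=0$ follows from [8]. The proof, in Appendix D, uses the position and momentum operators, as does Battle's proof of the Balian-Low theorem [1]. It replaces their commutator by a Fredholm index, so it requires no information on the dual basis.

## 8 Conclusion

In the full time-frequency dictionary, the existence of a Riesz basis does not depend on the shape of the window. Continuity and mild decay in both domains are sufficient, and so is closeness in $L^2(\mathbb R)$ to a window with these properties. For Schwartz windows, the Balian-Low phenomenon survives as a constraint on the scales of the atoms.

Our results are existence theorems. We have not estimated the growth of the $N_n$, and the Riesz bounds depend on the window. We do not know whether Theorem 1 holds for every window in $L^2(\mathbb R)$. Nor do we know its analogue for general windows on $\mathbb R^d$ with isotropic dilations, because the proof of Lemma 2 uses the fact that a finite union of intervals has finitely many boundary points.

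## Appendix A: Proof of Theorem 1

Let $C\ge1$ bound the norms of all $\Phi_n,A_n,G_n$, and set
$$C_1=4(1+C^2)^2,\qquad\epsilon=\frac1{4C(1+2C_1)}.$$
Let $S_n$ be the restriction of $\Phi_n$ to $\ell^2(K_n)$. For $c=(c_n)\in\bigoplus_n\ell^2(K_n)$, put $Sc=\sum_nS_nc_n$. We denote by $c_{<n}$ and $S_{<n}$ the restrictions to the levels below $n$. We must prove that $S$ is an isomorphism.

**Choice of the scales.** Suppose that $N_1,\dots,N_n$ have been chosen. They determine $\Phi_m,A_m,P_m,B_m$ for $m\le n$, and $G_m,S_m$ for $m<n$.

Fix once and for all an orthonormal basis $(e_j)_{j\ge1}$ of $L^2(\mathbb R)$. Let $Y_n$ be spanned by $e_1,\dots,e_n$, the ranges of $B_m^*$ for $m\le n$, and the ranges of $S_m$ for $m<n$. Define also
$$V_0=\{0\},\qquad V_n=(1-\Pi_{n-1})V_{n-1}+(1-\Phi_{n-1}G_{n-1})Y_n .$$
These spaces are finite dimensional and depend only on $N_1,\dots,N_n$. The spaces $Y_n$ increase from $Y_0=\{0\}$ and have a dense union.

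Put $\sigma_0=1$ and $\sigma_n=\min_{\|c\|=1}\|B_nS_{<n}c\|$ for $n\ge1$. We assume inductively that $\sigma_0,\dots,\sigma_n$ are positive, and set
$$\epsilon_n=\epsilon\,2^{-n}\min_{m\le n}\sigma_m .$$
We choose $N_{n+1}$ so large that $H_n\subset I_n$ and the following conditions hold.

(a) $\|\mathbf 1_{H_n}G_n-B_n\|\le\epsilon_n$.

(b) For $v\in V_n$, $\ \|(1-\mathbf 1_{I_n})A_nv\|\le\epsilon_n\|v\|$.

(c) For $v\in(1-\Pi_n)V_n$, $\ \|v-\Pi_{n+1}v\|\le\frac12\|v\|$ and $\|B_{n+1}v\|\le\epsilon_n\|v\|$.

(d) For $y\in Y_n$, $\ \|y-P_{n+1}y\|\le\epsilon_n\|y\|$ and $\|(1-\mathbf 1_{H_{n+1}})\Phi_{n+1}^*P_ny\|\le\epsilon_n\|y\|$.

Condition (a) is possible by (8), and (b) because $I_n$ eventually contains any given finite set. Conditions (c) and (d) follow from (6), (7) and $P_n(1-\Pi_n)=0$. The limits are uniform on the unit sphere of a finite dimensional space, since all the operators are uniformly bounded.

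We check that $\sigma_{n+1}>0$. Suppose that $B_{n+1}(S_{<n}c_{<n}+S_nc_n)=0$. The definition of $G_n$ and (5) give $G_nS_{<n}c_{<n}+c_n=0$. Since $c_n$ vanishes on $H_n$, we have $\mathbf 1_{H_n}G_nS_{<n}c_{<n}=0$. By (a),
$$\sigma_n\|c_{<n}\|\le\|B_nS_{<n}c_{<n}\|\le\epsilon_nC\sqrt n\,\|c_{<n}\| .$$
But $\epsilon_nC\sqrt n<\sigma_n$. Hence $c_{<n}=0$, and then $c_n=0$. This completes the induction.

**$S$ is bounded.** Let $m\ge2$ and $y\in Y_{m-2}$. Split $y$ into $P_{m-1}y$ and $y-P_{m-1}y$, and use (d) at the steps $m-1$ and $m-2$. We obtain
$$\|S_m^*y\|\le(\epsilon_{m-1}+C\epsilon_{m-2})\|y\|\le2C\epsilon_{m-2}\|y\| .\tag{10}$$
The range of $S_n$ lies in $Y_{n+1}$. Thus $\|S_m^*S_n\|\le C^22^{-m}$ for $n\le m-3$, while $\|S_m^*S_n\|\le C^2$ in all cases. Schur's test shows that the block matrix $(S_m^*S_n)$ is bounded, and hence so is $S$.

**$S$ is injective.** By (2), $B_nS_n=0$. The range of $B_n^*$ lies in $Y_n$ and is fixed by $P_n$. Condition (d) therefore gives $\|B_nS_{n+1}\|\le C\epsilon_n$, and (10) gives $\|B_nS_m\|\le2C^2\epsilon_{m-2}$ for $m\ge n+2$. If $Sc=0$, applying $B_n$ yields
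$$\sigma_n\|c_{<n}\|\le\sum_{m>n}\|B_nS_m\|\,\|c\|\le5C^2\epsilon_n\|c\|\le5C^22^{-n}\sigma_n\|c\| .$$
We divide by $\sigma_n$ and let $n\to\infty$, which gives $c=0$.

**$S$ is surjective.** Let $z\in Y_{n+1}\ominus Y_n$, so that $B_nz=0$. Define successive residues by
$$v_{n+1}=z-\Phi_nG_nz,\qquad v_{m+1}=v_m-\Pi_mv_m\quad(m>n).$$
Then $v_m\in V_m$ for $m>n$, and $B_{n+1}v_{n+1}=0$ by (5). For $m\ge n+2$ we have $v_m\in(1-\Pi_{m-1})V_{m-1}$, so (c) applies to $v_m$. It follows that for all $m>n$,
$$\|v_m\|\le C_12^{n-m}\|z\|,\qquad\|B_mv_m\|\le\epsilon_n\|v_m\| .\tag{11}$$
The residues tend to $0$, and therefore
$$z=\Phi_nG_nz+\sum_{m>n}\Phi_mA_mv_m .\tag{12}$$

Let $Tz$ be the sequence obtained by keeping in (12) only the coefficients indexed by $K_n,K_{n+1},\dots$. By (a), the coefficients discarded at level $n$ have norm at most $\epsilon_n\|z\|$. By (b) and (11), those discarded at level $m>n$ have norm at most $2\epsilon_n\|v_m\|$. Hence
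$$\|z-STz\|\le C(1+2C_1)\epsilon_n\|z\|\le2^{-n-2}\|z\| .\tag{13}$$

The component of $Tz$ at level $m\ge n$ has norm at most $CC_12^{n-m}\|z\|$. The space $L^2(\mathbb R)$ is the orthogonal sum of the spaces $Y_{n+1}\ominus Y_n$. By Young's convolution inequality, $T$ extends to a linear operator on $L^2(\mathbb R)$ of norm at most $2CC_1$. Summing (13) over $n$ gives $\|1-ST\|\le\frac12$, so $S$ is surjective.

Thus $S$ is an isomorphism, and
$$\|S^{-1}\|=\|T(ST)^{-1}\|\le4CC_1 .\tag{14}$$
$\square$

## Appendix B: Proof of Lemma 2

Put $O=-\Omega'$, $b_q(x)=a'_q(-x)$ and $\beta_q(x)=\hat\phi'_q(-x)$. A change of variable gives
$$(Bf)_{j,q}=N^{-1/2}\int f(x)\,b_q(x/N)\,e^{-2\pi ijx/N}dx,\qquad j/N\in\Omega .\tag{15}$$
In particular, $Bf$ depends only on the restriction of $f$ to $NO$. We also have $\|B\|\le\|A'\|$. Property (R2) of the second row gives
$$\sum_m b_q(x+m)\beta_{q'}(x+m)=\delta_{qq'}\qquad(x\in\mathbb R),\tag{16}$$
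$$\sum_q\beta_q(x)b_q(x')=\delta_{xx'}\qquad(x,x'\in O,\ x-x'\in\mathbb Z).\tag{17}$$

**An invertible model.** Let $I^\circ=\{(k,p):k/N\in O\}$. For $c\in\ell^2(I^\circ)$, define
$$d_{k,p,q}=\sum_{k'\equiv k\ (\mathrm{mod}\ N)}b_q(k'/N)\,c_{k',p},$$
$$(Mc)_{j,q}=\sum_p\hat\phi_p(j/N)\ N^{-1/2}\sum_{k=0}^{N-1}d_{k,p,q}\,e^{-2\pi ijk/N},\qquad j/N\in\Omega .$$
The map $c\mapsto d$ applies the matrix $F'(-k/N)^{-1}$, for each $p$ and each residue $k$ modulo $N$. It is followed by a unitary discrete Fourier transform in $k$. The last step applies $F(j/N)$, for each $q$ and each residue $j$ modulo $N$. By (R2), $M:\ell^2(I^\circ)\to\ell^2(H)$ is invertible, and $\|M^{-1}\|$ is bounded independently of $N$.

**Comparison with the row.** Extend $c$ to all $k\in\mathbb Z$ by
$$(\Lambda c)_{k,p}=\sum_q\beta_q(k/N)\,d_{k,p,q}.$$
By (17), $\Lambda c=c$ on $I^\circ$. Since $\beta_q\in\mathcal W$, $\Lambda$ is bounded uniformly in $N$.

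Given $\delta>0$, choose $\phi_p^0\in C_c^\infty$ with $\|\hat\phi_p-\hat\phi_p^0\|_{\mathcal W}\le\delta$, and let $[-R,R]$ contain their supports. Let $\Phi^0$ and $M^0$ be obtained by replacing $\phi_p$ with $\phi_p^0$. Then $\|\Phi-\Phi^0\|+\|M-M^0\|\le C_0\delta$, where $C_0$ depends on neither $\delta$ nor $N$.

The functions $v_q(x)=\sum_{k,p}d_{k,p,q}\,\phi_p^0(x-k)$ have period $N$, and
$$\Phi^0\Lambda c\,(x)-\sum_q\beta_q(x/N)v_q(x)=\sum_{k,p,q}\big(\beta_q(k/N)-\beta_q(x/N)\big)\,d_{k,p,q}\,\phi_p^0(x-k).$$
The $\beta_q$ are uniformly continuous, only terms with $|x-k|\le R$ occur, and $NO$ is covered by a bounded number of periods. The right-hand side therefore has norm $o(1)\|c\|$ in $L^2(NO)$ as $N\to\infty$. By (15) and (16), the image of $\sum_q\beta_q(\cdot/N)v_q$ under $B$ has coordinates
$$N^{-1/2}\int_0^Nv_q(x)e^{-2\pi ijx/N}dx=(M^0c)_{j,q}.$$
Hence $\|B\Phi^0\Lambda-M^0\|\to0$.

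Let $I^+=\{(k,p):\operatorname{dist}(k,NO)\le R\}$ and $\Lambda^+=\mathbf 1_{I^+}\Lambda$. The supports of the $\phi_p^0$ show that $B\Phi^0\Lambda=B\Phi^0\Lambda^+$. It follows that
$$\limsup_{N\to\infty}\|B\Phi\Lambda^+-M\|\le C_0'\,\delta,$$
with $C_0'$ independent of $\delta$. We now fix $\delta$ small enough, which also fixes $R$. For all large $N$, the operator $B\Phi\Lambda^+$ is then invertible, with a uniformly bounded inverse.

**Selection at the boundary.** Let $X^+$ be the set of $(k,p)\in I^+$ such that $k$ is congruent modulo $N$ to the first coordinate of an element of $I^+\setminus I^\circ$. Let $X=X^+\cap I^\circ$.

The elements of $I^+\setminus I^\circ$ lie within distance $R$ of $N\partial O$. Since $O$ is bounded and $\partial O$ is finite, $|X^+|$ is bounded independently of $N$. Since $\partial O$ contains no integer, all elements of $X^+$ satisfy $|k|\ge N\operatorname{dist}(\partial O,\mathbb Z)-R$, where this distance is positive.

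The operator $\Lambda^+$ does not mix residue classes modulo $N$. It is therefore the identity on $\ell^2(I^\circ\setminus X)$, and it maps $\ell^2(X)$ into $\ell^2(X^+)$. Put
$$\Xi=(B\Phi\Lambda^+)^{-1}B\Phi .$$
This operator is uniformly bounded and satisfies $\Xi\Lambda^+=1$. It is thus the identity on $\ell^2(I^\circ\setminus X)$, and the submatrices satisfy $\Xi_{X,X^+}\Lambda^+_{X^+,X}=1$. The Cauchy-Binet formula gives
$$\sum_{X'\subset X^+,\ |X'|=|X|}\det\Xi_{X,X'}\ \det\Lambda^+_{X',X}=1 .$$
All these matrices have bounded size and bounded entries. For some $X'$, $|\det\Xi_{X,X'}|$ is therefore bounded below independently of $N$. By Cramer's rule, $\Xi_{X,X'}$ has a uniformly bounded inverse.

Let $I=(I^\circ\setminus X)\cup X'$. The map $\Xi:\ell^2(I)\to\ell^2(I^\circ)$ is block triangular, with diagonal blocks $1$ and $\Xi_{X,X'}$. It has a uniformly bounded inverse, and so does the restriction of $B\Phi=(B\Phi\Lambda^+)\Xi$ to $\ell^2(I)$. Since $O$ is a neighborhood of $0$, the set $I$ contains all indexes with $|k|\le N/C$, for a suitable $C$. $\square$

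## Appendix C: Proof of Theorem 2

We use Theorem 1.4 of [12]. It states that if $v_1,\dots,v_m$ are independent, finitely supported random vectors in $\mathbb C^d$, with $\sum\mathbb E\,v_jv_j^*=1$ and $\mathbb E\|v_j\|^2\le\epsilon$, then $\|\sum v_jv_j^*\|\le(1+\sqrt\epsilon)^2$ with positive probability. By adding short deterministic vectors and rescaling, we get the following form:
$$\Big\|\sum\mathbb E\,v_jv_j^*\Big\|\le a^2,\quad\mathbb E\|v_j\|^2\le b^2\quad\Longrightarrow\quad\Big\|\sum v_jv_j^*\Big\|\le(a+b)^2\ \text{ for some outcome.}\tag{18}$$

Fix the four rows of $g$, and let $\delta=1/(32CC_1)$, with the constants of Appendix A. For $z=(u,\xi)$, put $\pi(z)f(t)=f(t-u)e^{2\pi i\xi t}$. The atoms of the row of level $n$ can be written $\phi_p=U_p\mathcal F^ng$, where $U_p$ is a product of a dilation, a translation and a modulation. The column $\kappa=(k,p)$ of $\Phi_n$ is then $U_{n,\kappa}g$, with
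$$U_{n,\kappa}=W_n^{-1}\pi(k,0)\,U_p\mathcal F^n .$$
For any $z$, $U_{n,\kappa}\pi(z)\tilde g$ is an atom of $\mathcal D(\tilde g)$. We consider the differences
$$v_{n,\kappa}(z)=U_{n,\kappa}\big(\pi(z)\tilde g-g\big),$$
where $z$ is uniformly distributed in a small closed square $Q$ centered at $0$. Let $R_nf=(\langle f,v_{n,\kappa}(\cdot)\rangle)_\kappa$. This is a sequence of functions on $Q$, normed by $\big(\sum_\kappa\mathbb E|\cdot|^2\big)^{1/2}$, where $\kappa$ runs over the whole row.

**One level.** Write $\pi(z)\tilde g-g=(\pi(z)g-g)+\pi(z)h$, with $h=\tilde g-g$. The first term and its Fourier transform tend to $0$ in $\mathcal W$ as $z\to0$. If $Q$ is small, this term contributes at most $\delta/2$ to $\|R_n\|$ and to $\|v_{n,\kappa}(z)\|$.

Up to a phase, $\pi(k,0)U_p\mathcal F^n\pi(z)=U_p\mathcal F^n\pi(z+k\zeta)$, where $\zeta\ne0$ takes finitely many values as $n$ and $p$ vary. We take $Q$ so small that for each of them the squares $Q+k\zeta$ are disjoint. Moyal's identity
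$$\int_{\mathbb R^2}|\langle f,\pi(z)h\rangle|^2dz=\|f\|^2\|h\|^2$$
shows that the second term contributes at most $(r/|Q|)^{1/2}\|h\|$ to $\|R_n\|$. There is thus $\rho>0$, independent of the sequence $(N_n)$, such that $\|h\|<\rho$ implies
$$\|R_n\|\le\delta,\qquad\|v_{n,\kappa}(z)\|\le\delta\quad(z\in Q).$$

**All levels.** Fix such a window $\tilde g$. As $N_{n+1}\to\infty$,
$$(1-\mathbf 1_{H_{n+1}})R_{n+1}P_nf\to0\quad\text{for every }f\in L^2(\mathbb R).\tag{19}$$
If $\tilde g$ is a Schwartz function, this follows from Lemma 3 for each $z$ and from dominated convergence. The general case follows by approximation, since the bound given by Moyal's identity is uniform in $N_{n+1}$.

The operator $\mathbf 1_{K_j}R_j$ is Hilbert-Schmidt and depends only on $N_1,\dots,N_{j+1}$. Strong convergence becomes norm convergence after composition on the right with a compact operator. By (6) and (19), we may therefore add to (a)-(d) the requirements that, for all $j<n$,
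$$\|(1-P_{n+1})R_j^*\mathbf 1_{K_j}\|\le2^{-n}\delta,\qquad\|(1-\mathbf 1_{H_{n+1}})R_{n+1}P_nR_j^*\mathbf 1_{K_j}\|\le2^{-n}\delta^2 .$$
The bound (14) is not affected. As in (10), we get $\|\mathbf 1_{K_m}R_mR_j^*\mathbf 1_{K_j}\|\le6\cdot2^{-m}\delta^2$ for $j\le m-3$. Every block has norm at most $\delta^2$, so Schur's test gives
$$\sum_n\sum_{\kappa\in K_n}\mathbb E\,|\langle f,v_{n,\kappa}\rangle|^2\le8\delta^2\|f\|^2 .\tag{20}$$

**Selection of the displacements.** Consider a finite set of indexes $(n,\kappa)$ with $\kappa\in K_n$, and give them independent displacements $z_{n,\kappa}$. The maps $z\mapsto v_{n,\kappa}(z)$ are continuous. We can thus replace the uniform law on $Q$ by a finitely supported law for which (20), restricted to this finite set, holds with $9\delta^2$. The random vectors then lie in a finite dimensional space. By (18), some choice of displacements gives a synthesis operator of norm at most $4\delta$.

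For each finite set of indexes, these choices form a nonempty closed subset of the compact product of the squares $Q$. The subsets have the finite intersection property, so one choice works for all indexes.

The synthesis operator $\tilde S$ of the atoms $U_{n,\kappa}\pi(z_{n,\kappa})\tilde g$ then satisfies $\|\tilde S-S\|\le4\delta$. By (14), this is at most $\frac12\|S^{-1}\|^{-1}$, so $\tilde S$ is an isomorphism. The last assertion of the theorem follows because Schwartz windows are dense in the unit sphere. $\square$

## Appendix D: Proof of Theorem 3

Suppose that the series (9) converges. Put $z_k=u_k+i\xi_k$, $r_k=1+|z_k|$ and $\Gamma_j=\{k:2^j\le s_k<2^{j+1}\}$. Let $S$ be the synthesis operator of the basis.

The elements of a Riesz basis remain uniformly separated in norm after any change of phases. The set $\{g_\gamma:\gamma\in[1,2]\times[0,1]^2\}$ is compact. By dilation, translation and modulation, each unit square therefore contains a bounded number of the points $(2^{-j}u_k,2^j\xi_k)$, $k\in\Gamma_j$, with a bound independent of $j$.

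This has two consequences. First, $|z_k|\to\infty$, since $d_j\to\infty$ as $|j|\to\infty$. Second, for every Schwartz function $\chi$, the families $(\chi_{\gamma_k})_{k\in\Gamma_j}$ have synthesis operators bounded uniformly in $j$. Indeed, their Gram matrices decay rapidly with the distance between these normalized points, and Schur's test applies.

Let $\partial=(2\pi i)^{-1}d/dt$. We have
$$(t-u_k)g_{\gamma_k}=s_k\,(tg)_{\gamma_k},\qquad(\partial-\xi_k)g_{\gamma_k}=s_k^{-1}(\partial g)_{\gamma_k}.\tag{21}$$
Divide either of these two families by $r_k$ and consider its synthesis operator. The restriction to $\ell^2(\Gamma_j)$ is compact, because $r_k\to\infty$, and has norm at most $C2^{|j|}/d_j$. These norms are square summable. By the Cauchy-Schwarz inequality, the whole operator is a norm limit of compact operators, and is therefore compact.

Let $\mathcal H$ be the Hilbert space of functions $f$ such that $f$, $tf$ and $\partial f$ are square integrable. By (21), the operator
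$$Jc=\sum_kr_k^{-1}c_k\,g_{\gamma_k}$$
is bounded from $\ell^2$ to $\mathcal H$. Modulo compact operators,
$$(t+i\partial)J=S\,\mathrm{diag}(z_k/r_k),\qquad(t-i\partial)J=S\,\mathrm{diag}(\bar z_k/r_k).$$
Since $|z_k|/r_k\to1$, both right-hand sides are Fredholm operators of index $0$.

The operators $t+i\partial$ and $t-i\partial$ are the lowering and raising operators of the Hermite basis. From $\mathcal H$ to $L^2(\mathbb R)$, they are Fredholm with indexes $1$ and $-1$. The first identity shows that $J$ is Fredholm with index $-1$, and the second that it has index $1$. This contradiction proves (9).

If $\max(s_k,1/s_k)\le C(1+|u_k|+|\xi_k|)^\alpha$ with $\alpha<1$, we may suppose that $\alpha>0$. Then $d_j\ge c\,2^{|j|/\alpha}$ for some $c>0$, and the series (9) converges, which is impossible. $\square$
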